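# On the Width Needed to Make an Implicit Neural Network Explicit: An Exact High-dimensional Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite width, a single-layer explicit network can match the conjugate kernel (CK) or the neural tangent kernel (NTK) of a ReLU implicit network. We determine how much of this equivalence survives when the implicit network has width proportional to the input dimension $d$. For explicit networks of width $d^r\ll p\ll d^{r+1}$, with arbitrary weights and activations, we compute the exact limit of the smallest error in reproducing the CK features, the NTK features, or the output. All three limits follow from one scalar equation in the infinite-width CK, and they are positive for every $r$. In particular, no polynomial width restores the operator-norm equivalence of the CKs.

## 1 Introduction

An implicit neural network (NN) [2] defines its features as the solution of a fixed-point equation. Solving that equation costs more than a forward pass through one layer, so it is natural to ask when a shallow explicit NN can take its place. Starting from the kernel formulas of [3], Ling, Liao and Qiu [1] showed that a single layer with a quadratic activation matches the CK or the NTK of a ReLU implicit NN in operator norm, on high-dimensional spherical data. An extension to Gaussian mixtures is given in [4], and [5] realizes general dot-product kernels with one hidden layer.

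These equivalences concern infinitely wide networks, and do not say how many explicit neurons replace a given implicit NN. Depth separation theorems [6–10] bound the width of shallower approximants from below. However, their targets are constructed to be hard. For random feedforward networks, [11] gives polynomial approximations of degree $\mathrm{poly}(1/\varepsilon)$, with no matching lower bound on width. Exact errors at every polynomial width are known for random features [12]. However, the hidden layer there cannot adapt to the target, and adaptation turns out to change the answer.

In this paper, we allow the explicit NN to depend arbitrarily on the weights of the implicit NN, and we prove a lower bound on its error together with a construction that attains it. The limiting error is a staircase in $\log p/\log d$, whose steps we compute from the infinite-width CK $g$. Squared error $\varepsilon$ requires width $d^{\Theta(\varepsilon^{-2/3})}$ for the CK features and $d^{\Theta(\varepsilon^{-2})}$ for the NTK features, and we find the leading constants in both exponents. Compared with a hidden layer fixed in advance, adaptation multiplies both exponents asymptotically by the same number $\lambda\in(0,1)$, the root of $g(\lambda)+g'(\lambda)=1$.

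## 2 Preliminaries

### 2.1 Implicit and Explicit NNs

**Implicit NNs.** Let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times d}$. The readout uses two further row vectors $A_0$ and $B_0$, which we index as row $0$ of $A$ and $B$. A bar denotes division by $\sqrt m$. With $\phi(t)=\sqrt2\max(t,0)$, the network is
$$
h^*=\sigma_a\bar A\,\phi(h^*)+\sigma_bBx,\qquad F(x)=\sigma_a\bar A_0\,\phi(h^*)+\sigma_bB_0x. \tag{1}
$$
This is the model of [1], with the hidden state multiplied by $\sqrt m$. Writing $\theta=(A,B,A_0,B_0)$, we study the feature maps
$$
\Phi_{\rm ck}=\nabla_{(A_0,B_0)}F=\big(\sigma_a\phi(h^*)/\sqrt m,\ \sigma_bx\big),\qquad \Phi_{\rm ntk}=\nabla_\theta F,\qquad \Phi_{\rm out}=F .
$$
The Gram matrices of the first two are the finite-width Implicit-CK and Implicit-NTK.

**Explicit NNs.** A single-layer NN of width $p$ is a map
$$
R(x)=\sum_{j=1}^p v_j\,\sigma_j(w_j^\top x)
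$$
with vectors $v_j$ of any common dimension. Each neuron may have its own activation, subject only to $\sigma_j(w_j^\top x)$ being square integrable. This includes biases, and the weights are unbounded. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm over $x$, so that $\|\Phi\|^2=\mathbb E_x|\Phi(x)|^2$. Our object is
$$
\mathcal E_p(\Phi)=\inf\{\|\Phi-R\|^2:\ R\text{ has width }p\},
$$
where the infimum is taken after $\theta$ is drawn.

### 2.2 CKs and NTKs of ReLU Implicit NNs

**Assumption 1.** (i) The input $x$ is uniform on $\mathbb S^{d-1}$, and $m/d\to c_m\in(0,\infty)$ as $d\to\infty$. (ii) The entries of $\theta$ are i.i.d. $\mathcal N(0,1)$. (iii) $a:=\sigma_a^2\in(0,1/4)$ and $\sigma_b^2=1-a$, with $\sigma_a,\sigma_b>0$.

**Remark 1.** The bound $a<1/4$ makes (1) a monotone equilibrium problem [13] on an event $\Omega$ of probability $1-o(1)$; see Lemma 1. We set the feature maps to zero off $\Omega$. If depth is sent to infinity after width, as in the definition of the kernels in [1], our limits hold for all $a\in(0,1)$; see Appendix C.4.

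Let $f(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi=\sum_{j\ge0}f_jt^j$. The $f_j$ are the squared Hermite coefficients of $\phi$, and $f(1)=f'(1)=1$. The infinite-width CK and NTK [1, 3] are $g(x^\top x')$ and $k(x^\top x')$, where
$$
g(t)=af(g(t))+(1-a)t,\qquad g'=\frac{1-a}{1-af'(g)},\qquad k=\frac{g}{1-af'(g)}=\frac{gg'}{1-a}. \tag{2}
$$
On $[0,1]$ the function $g$ is $C^1$, increasing and strictly convex. It is smooth on $[0,1)$, and $g(1)=g'(1)=1$.

## 3 Main Results

We first give the limiting errors, and then their consequences for the equivalence between implicit and explicit NNs. Proofs are in the appendices.

### 3.1 Asymptotic Approximation Errors

For $s\in[0,1]$, let $\eta=\eta(s)$ be the root in $(0,1)$ of
$$
g(s\eta)+g'(s\eta)=g\big(1-(1-s)\eta\big). \tag{3}
$$
The left side minus the right side is strictly increasing in $\eta$, negative at $0$ and positive at $1$, so the root exists and is unique. Put $y=s\eta$, $q=1-(1-s)\eta$ and $\lambda=\eta(1)$. Thus $g(\lambda)+g'(\lambda)=1$.

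For a power series $\Psi=\sum_j\psi_js^j$, write $\operatorname{tail}_r(\Psi)=\sum_{j>r}\psi_j$. The three functions $\Psi$ below are power series in $s$ with nonnegative, summable coefficients.

**CKs.** Define
$$
\Psi_{\rm ck}(s)=g(y)+s\,g'(y),\qquad \Psi_{\rm out}(s)=g(y)+g'(y).
$$

**Theorem 1 (Optimal error for Implicit-CK features and outputs).** *Let Assumption 1 hold and fix an integer $r\ge0$. If $p/d^r\to\infty$ and $p/d^{r+1}\to0$, then in probability*
$$
\mathcal E_p(\Phi_{\rm ck})\to\operatorname{tail}_r(\Psi_{\rm ck}),\qquad \mathcal E_p(\Phi_{\rm out})\to\operatorname{tail}_r(\Psi_{\rm out}).
$$

The first step for the output, $\operatorname{tail}_0(\Psi_{\rm out})=g(1)-g(0)-g'(0)$, is the coefficient $\mu$ of the identity matrix in [1, Theorem 1].

**NTKs.** Define
$$
\Psi_{\rm ntk}(s)=\frac{\Psi_{\rm ck}(s)}{1-a}\cdot\frac{g'(q)\,\big(g'(y)+s\,g''(y)\big)}{s\,\big(g'(y)+g''(y)\big)+(1-s)\,g'(q)} .
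$$

**Theorem 2 (Optimal error for Implicit-NTK features).** *Under the hypotheses of Theorem 1, $\mathcal E_p(\Phi_{\rm ntk})\to\operatorname{tail}_r(\Psi_{\rm ntk})$ in probability.*

**Theorem 3 (Decay of the errors).** *All these limits are positive. With $\gamma=\frac{\sqrt2\,a}{\pi(1-a)}$, as $r\to\infty$,*
$$
\operatorname{tail}_r(\Psi_{\rm ck})\sim\operatorname{tail}_r(\Psi_{\rm out})\sim\frac{\gamma}{3\sqrt\pi}\Big(\frac\lambda r\Big)^{3/2},\qquad
\operatorname{tail}_r(\Psi_{\rm ntk})\sim\frac{\gamma}{(1-a)\sqrt\pi}\Big(\frac\lambda r\Big)^{1/2}.
$$

The proofs expand each feature map in polynomials indexed by trees. A family of $\nu$ disjoint paths between the inputs and outputs of a tree forces width of order $d^\nu$. A set of $\nu$ vertices meeting all such paths gives a construction of that order. In a forest the largest such family and the smallest such set have the same size, so the bounds match.

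**Remark 2.** (i) The tree basis is adapted from Jones and Pesenti [14]; see also [15]. Random vertex partitions and trace bounds by disjoint paths come from the theory of graph matrices [16]. Rank bounds for ridge functions underlie Daniely's depth separation [7], and [17] interprets compositional kernels as branching processes. The equality of packing and covering numbers for paths in a tree is classical. Our contribution is the sharp width threshold for each tree and the resulting exact errors.

(ii) The construction uses monomial activations. Any one smooth non-polynomial activation with biases attains the same limits, because $t^\ell$ is a locally uniform limit of finite differences of $\ell+1$ such neurons.

(iii) With arbitrary activations, the lower bound for the output cannot extend to two hidden layers. There, $O(d)$ neurons with a special activation approximate every continuous function on a cube [18].

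### 3.2 The Limits of the Equivalence between Implicit and Explicit NNs

The first corollary shows that the operator-norm equivalence of CKs in [1] does not extend to proportional width, even if the explicit NN is polynomially wider and is designed from the implicit weights.

**Corollary 1.** *Let Assumption 1 hold, and let $x_1,\dots,x_n$ be independent uniform inputs with $n/d\to c\in(0,\infty)$. Let $R$ be a single-layer NN of width $p=o(d^{r+1})$ and any output dimension, depending on $\theta$ but not on the $x_i$. Put $\widehat G_{ij}=\Phi_{\rm ck}(x_i)^\top\Phi_{\rm ck}(x_j)$ and $\widehat\Sigma_{ij}=R(x_i)^\top R(x_j)$. Then, uniformly in $R$,*
$$
\mathbb E_{x_1,\dots,x_n}\|\widehat G-\widehat\Sigma\|_2^2\ \ge\ \frac{c}{1+c_m}\operatorname{tail}_r(\Psi_{\rm ck})^2-o_{\mathbb P}(1).
$$

The second corollary measures the value of adapting the hidden layer. Let $\mathcal E_p^\circ(\Phi)$ be the least expected squared error when the pairs $(w_j,\sigma_j)$ are fixed before $\theta$ is drawn. Its limit has the form familiar from [12].

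**Corollary 2.** *Under the hypotheses of Theorem 1, $\mathcal E_p^\circ$ tends to $\operatorname{tail}_r(g)$ for $\Phi_{\rm ck}$ and $\Phi_{\rm out}$, and to $\operatorname{tail}_r(k)$ for $\Phi_{\rm ntk}$. Let $r(\varepsilon)$ and $r^\circ(\varepsilon)$ be the least $r$ for which the limits of $\mathcal E_p$ and $\mathcal E_p^\circ$, respectively, are at most $\varepsilon$. For each of the three feature maps,*
$$
r(\varepsilon)/r^\circ(\varepsilon)\to\lambda\qquad(\varepsilon\to0).
$$

For the value $a=0.2$ used in the experiments of [1], the formulas give $\lambda\approx0.0375$ and the following approximate limits of $\mathcal E_p$.

| Width | Output | CK features | NTK features |
|---|---|---|---|
| $1\ll p\ll d$ | 0.0357 | 0.929 | 1.17 |
| $d\ll p\ll d^2$ | 0.0013 | 0.0034 | 0.13 |

## 4 Conclusion

We have determined how accurately a single-layer NN of polynomial width can reproduce a ReLU implicit NN of proportional width. The infinite-width CK determines the optimal error through equation (3), and this error is positive at every polynomial width. The error within the critical windows $p\asymp d^r$, and the case $m\gg d$, remain open.

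## Appendix A. Tree Expansion of the Feature Maps

### A.1 Stability of the equilibrium

Fix $\kappa\in(2\sigma_a,1)$. Let $\Omega$ be the event that $\|\bar A\|_2\le3$ and $\sqrt2\sigma_a\,e^\top\bar Ae\le\kappa|e|^2$ for all $e$. Since $\|\bar A\|_2\to2$ and $\lambda_{\max}\big((\bar A+\bar A^\top)/2\big)\to\sqrt2$ in probability, $\mathbb P(\Omega)\to1$.

**Lemma 1.** *Let $\Pi$ be $\phi$, or a diagonal matrix with entries in $\{0,\sqrt2\}$. On $\Omega$, the map $h\mapsto h-\sigma_a\bar A\,\Pi(h)$ is a bijection of $\mathbb R^m$ whose inverse is Lipschitz, with a constant independent of $m$.*

*Proof.* Given $h$ and $\tilde h$, put $e=\Pi(h)-\Pi(\tilde h)$ and $\rho=h-\tilde h-\sigma_a\bar Ae$. Then
$$
|e|^2\le\sqrt2\,e^\top(h-\tilde h)\le\kappa|e|^2+\sqrt2|e||\rho|.
$$
Hence $|e|\le\sqrt2|\rho|/(1-\kappa)$ and $|h-\tilde h|\le C|\rho|$. So the map is injective with closed image. The image is open by invariance of domain. ∎

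Thus $h^*$ exists and is unique on $\Omega$. Almost surely none of its coordinates vanishes, because $Bx$ has a density and Lipschitz images of hyperplanes are null. The implicit function theorem therefore applies.

Let $\theta'=(A',B',A_0',B_0')$ be an independent copy of $\theta$. Differentiating (1) in the direction $\theta'$ gives
$$
\dot h=\sigma_a\bar A\big(\phi'(h^*)\odot\dot h\big)+h',\qquad h'=\sigma_a\bar A'\phi(h^*)+\sigma_bB'x. \tag{4}
$$
With row $0$ in place of each matrix, the two right sides in (4) become $\Phi_{\rm ntk}^\top\theta'$ and $\Phi_{\rm ck}^\top(A_0',B_0')$, respectively. We regard $\Phi_{\rm ck}$ as a vector in parameter space by padding it with zeros.

### A.2 Tree polynomials

A *tree* is finite, rooted and unordered. Each vertex is a *neuron* or an *input*, and inputs have no children. A vertex may also be *marked*. A *forest* $\omega$ is a finite multiset of trees, with multiplicities $n_\tau(\omega)$. Joining its trees under a new neuron gives a tree $[\omega]$, or $[\omega]'$ if the new root is marked. The single input is denoted $\bullet$, or $\bullet'$ if marked.

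For $i\in\{0,\dots,m\}$, a *labeling* $\iota$ maps the neurons injectively into $[m]\setminus\{i\}$ and the inputs injectively into $[d]$. Write $u^-$ for the parent of $u$, and set $\iota(u^-)=i$ when $u$ is a root. Define
$$
Z_{\omega,i}=\frac1{\sqrt{\operatorname{aut}(\omega)}}\sum_\iota\ \prod_{u\text{ neuron}}\bar A_{\iota(u^-)\iota(u)}\prod_{u\text{ input}}B_{\iota(u^-)\iota(u)}\,x_{\iota(u)}, \tag{5}
$$
where marked vertices use $A'$ and $B'$, and $\operatorname{aut}$ counts automorphisms. Let $Z_\omega=(Z_{\omega,i})_{i=1}^m$. For example, $Z_\bullet=Bx$.

Let $(G_\tau)$ be independent standard Gaussians indexed by trees, and let $\mathcal H$ be their $L^2$ space. It has the orthonormal basis of Hermite products
$$
\zeta_\omega=\prod_\tau \frac{\mathrm{He}_{n_\tau(\omega)}(G_\tau)}{\sqrt{n_\tau(\omega)!}}.
$$

For an unmarked tree put $\Phi_\tau=Z_{\tau,0}$. If $\tau$ has exactly one mark, then $Z_{\tau,0}$ is linear in $\theta'$, and we put $\Phi_\tau=\nabla_{\theta'}Z_{\tau,0}$. Below, $\mathbb E$ averages over all the randomness.

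**Lemma 2.** *Fix $i$ and let $d\to\infty$.*

1. *For any finite list of forests, $\mathbb E\prod_jZ_{\omega_j,i}\to\mathbb E\prod_j\zeta_{\omega_j}$.*
2. *$\mathbb E\big((\bar AZ_\omega)_i-Z_{[\omega],i}\big)^2\to0$, and likewise for $\bar A'$ and $[\omega]'$. For $i=0$ the differences vanish.*
3. *Let $\tau,\tilde\tau$ both have no mark or both have one mark, and let $\tau$ contain an input or a mark. Then $\langle\Phi_\tau,\Phi_{\tilde\tau}\rangle\to\mathbf 1_{\tau=\tilde\tau}$ in probability.*

*Proof.* (1) Expand the product, and let $n_1$ and $n_2$ be the total numbers of neurons and inputs. Each term has expectation $O(m^{-n_1/2}d^{-n_2/2})$, and this vanishes unless every weight in the term occurs at least twice. Vertices using the same weight have the same label. So a nonvanishing term uses at most $n_1/2$ neuron labels and $n_2/2$ input labels. Terms using fewer contribute $o(1)$ in total.

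In each remaining term, every vertex shares its label and its weight with exactly one partner. Partners lie in different forests of the list and have the same type and mark. Their parents have equal labels, so either both are roots or their parents are partners. The partner relation therefore pairs up the trees and is an isomorphism on each pair. Conversely, each such relation contributes $1+o(1)$ before normalization.

Two copies of $\tau$ admit $\operatorname{aut}(\tau)$ isomorphisms, and $\operatorname{aut}(\omega)=\prod_\tau n_\tau!\operatorname{aut}(\tau)^{n_\tau}$. The limit is thus the number of ways to pair isomorphic trees from different forests, divided by $\prod_{j,\tau}\sqrt{n_\tau(\omega_j)!}$. This is the diagram formula for $\mathbb E\prod_j\zeta_{\omega_j}$ [19].

(2) The difference is the sum (5) for $[\omega]$, taken over injective labelings in which some neuron has label $i$. There are none if $i=0$. Otherwise, one of the at most $n_1/2$ neuron labels in the square is prescribed, so the expectation is $O(1/m)$.

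(3) The inner product equals $\mathbb E_{x,\theta'}Z_{\tau,0}Z_{\tilde\tau,0}$, and its mean converges by (1). Its second moment is the expectation of four factors, the last two using an independent copy of $(x,\theta')$. The count in (1) applies. Pairing the first copy of $\tau$ with one of the last two trees leaves a coordinate of $x$ or $\theta'$ occurring once, and contributes zero. So the second moment also tends to $\mathbf 1_{\tau=\tilde\tau}$. ∎

By (1) and the method of moments, the variables $Z_{\tau,i}$ indexed by trees converge jointly to the $G_\tau$. Also by (1), $Z_{\omega,i}$ differs from the corresponding Hermite product in the $Z_{\tau,i}$ by $o(1)$ in $L^2$. Hence $(Z_{\omega,i})_\omega\to(\zeta_\omega)_\omega$ in finite-dimensional distributions, with all moments bounded.

### A.3 Passing to the limit

For a sequence of random vectors $z\in\mathbb R^m$, put $[\![z]\!]^2=\limsup_d\mathbb E[\mathbf 1_\Omega|z|^2]/m$. For a finite combination $\xi=\sum\xi_\omega\zeta_\omega$, put $Z[\xi]=\sum\xi_\omega Z_\omega$. Its coordinates are identically distributed, so Lemma 2 gives $[\![Z[\xi]]\!]=\|\xi\|_{\mathcal H}$.

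For $\xi\in\mathcal H$, write $z\simeq\xi$ if $[\![z-Z[\xi_j]]\!]\to0$ for finite combinations $\xi_j\to\xi$. This relation is linear, is closed under limits in the two seminorms, and implies $[\![z]\!]=\|\xi\|_{\mathcal H}$. Define isometries of $\mathcal H$ into itself by $\mathcal A\zeta_\omega=G_{[\omega]}$ and $\mathcal A'\zeta_\omega=G_{[\omega]'}$.

**Lemma 3.** *Suppose $z\simeq\xi$ and $\tilde z\simeq\tilde\xi$.*

1. *$\bar Az\simeq\mathcal A\xi$. If $z$ does not depend on $\theta'$ and $\xi$ involves only unmarked trees, then $\bar A'z\simeq\mathcal A'\xi$.*
2. *$\psi(z,\tilde z)\simeq\psi(\xi,\tilde\xi)$ for every Lipschitz $\psi:\mathbb R^2\to\mathbb R$, applied coordinatewise.*
3. *If $\mathbb P(\xi=0)=0$, then $\phi'(z)\odot\tilde z\simeq\phi'(\xi)\tilde\xi$.*

*Proof.* (1) For $z=Z[\xi]$ this is Lemma 2(2). The general case follows from $[\![\bar Ae]\!]\le3[\![e]\!]$, and from $[\![\bar A'e]\!]=[\![e]\!]$ when $e$ does not depend on $\theta'$.

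(2) By the Lipschitz bound we may assume $z=Z[\xi]$ and $\tilde z=Z[\tilde\xi]$. For any finite combination $\hat\xi$, convergence in distribution and uniform integrability give $[\![\psi(z,\tilde z)-Z[\hat\xi]]\!]=\|\psi(\xi,\tilde\xi)-\hat\xi\|_{\mathcal H}$. Let $\hat\xi\to\psi(\xi,\tilde\xi)$.

(3) Take a Lipschitz function of $t$ with values in $[0,\sqrt2]$ that equals $\phi'(t)$ for $|t|\ge\delta$. Multiply it by $\tilde t$ clipped to $[-K,K]$, and call the product $\psi(t,\tilde t)$. Then
$$
|\phi'(t)\tilde t-\psi(t,\tilde t)|\le e(t,\tilde t):=\sqrt2(|\tilde t|-K)_++\sqrt2K(2-|t|/\delta)_+ .
$$
Both $\psi$ and $e$ are Lipschitz. By (2), $[\![e(z,\tilde z)]\!]=\|e(\xi,\tilde\xi)\|_{\mathcal H}$, which tends to zero as $\delta\to0$ and then $K\to\infty$. Apply (2) to $\psi$ and pass to the limit. ∎

Let $\mathcal T$ be the Galton–Watson tree in which each vertex is an input with probability $1-a$, and a neuron with $j$ children with probability $af_j$. Its expected size is $1/(1-a)$. Write $(\mathcal T,u)$ for $\mathcal T$ with the vertex $u$ marked.

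**Proposition 1.** *For each of the three feature maps $\Phi$ there are deterministic coefficients $c_\tau$ such that, for every finite set $\mathcal S$ of trees with $c_\tau\neq0$,*
$$
\limsup_d\ \mathbb E\Big\|\Phi-\sum_{\tau\in\mathcal S}c_\tau\Phi_\tau\Big\|^2\le\sum_{\tau\notin\mathcal S}c_\tau^2 .
$$
*For $\Phi_{\rm out}$, $\Phi_{\rm ck}$ and $\Phi_{\rm ntk}$, respectively, $c_\tau^2$ equals*
$$
\mathbb P(\mathcal T=\tau),\qquad \mathbb P\big((\mathcal T,\mathrm{root})=\tau\big),\qquad \mathbb E\,\#\{u:(\mathcal T,u)=\tau\}. \tag{6}
$$

*Proof.* Since $\sqrt2\sigma_a<1$, the contraction principle gives unique solutions in $\mathcal H$ of
$$
H=\sigma_a\mathcal A\phi(H)+\sigma_bG_\bullet,\qquad H'=\sigma_a\mathcal A'\phi(H)+\sigma_bG_{\bullet'},\qquad \dot H=\sigma_a\mathcal A\big(\phi'(H)\dot H\big)+H' .
$$
They lie in the closed spans of the $G_\tau$ with no mark, with only the root marked, and with exactly one mark, respectively. In particular $H$ is a centered Gaussian. Its variance $v$ satisfies $v=av+1-a$, so $v=1$.

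Take finite combinations $H_j\to H$ and put $z_j=Z[H_j]$. By Lemma 3, the residual $z_j-\sigma_a\bar A\phi(z_j)-\sigma_bBx$ has seminorm tending to zero. Lemma 1 gives $[\![h^*-z_j]\!]\to0$, so $h^*\simeq H$. Lemma 3 then gives $h'\simeq H'$. The same residual argument for (4), with $\Pi=\operatorname{diag}\phi'(h^*)$ and Lemma 3(3), gives $\dot h\simeq\dot H$.

Row $0$ of $\theta$ and of $\theta'$ is independent of $\Omega$, $h^*$, $\dot h$ and the vectors $Z_\omega$. For any $e$ built from these,
$$
\mathbb E[\mathbf 1_\Omega(\bar A_0e)^2]=\mathbb E[\mathbf 1_\Omega(\bar A_0'e)^2]=\mathbb E[\mathbf 1_\Omega|e|^2]/m.
$$
Insert finite approximations of $\phi(h^*)$ and $\phi'(h^*)\odot\dot h$ into the three readouts, and apply Lemma 2 with $i=0$. Averaging over $\theta'$ gives the stated bound, with $c_\tau$ the coefficient of $G_\tau$ in $H$, $H'$ or $\dot H$. The complement of $\Omega$ contributes $o(1)$, since the $Z_{\tau,0}$ have bounded fourth moments.

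It remains to identify the coefficients. Write $H=\sum c_\tau G_\tau$. The Hermite addition formula reads
$$
\frac{\mathrm{He}_j(H)}{\sqrt{j!}}=\sum_{\omega\text{ with }j\text{ trees}}\beta_\omega\zeta_\omega,\qquad \beta_\omega^2=j!\prod_\tau\frac{c_\tau^{2n_\tau(\omega)}}{n_\tau(\omega)!}.
$$
Hence $c_\bullet^2=1-a$ and $c_{[\omega]}^2=af_j\beta_\omega^2$. This is the recursion for the law of $\mathcal T$. The coefficients of $H'$ are the same, with the root marked.

Write $\dot H=\sum\dot c_\tau G_\tau$. On root-marked trees it agrees with $H'$. The $j$-th squared Hermite coefficient of $\phi'$ is $(j+1)f_{j+1}$. So if $\omega$ consists of $j$ unmarked trees and $\tau$ has one mark, then
$$
\dot c_{[\omega\cup\tau]}^{\,2}=a(j+1)f_{j+1}\,\beta_\omega^2\,\dot c_\tau^{\,2}.
$$
The expected count in (6) obeys the same recursion, by choosing which of the $j+1$ branches contains the mark. ∎

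## Appendix B. The Width Needed for One Tree

Let $\tau$ have at most one mark. Give each input vertex an *input port*. If a vertex $u_*$ is marked, give it an *output port*. If $u_*$ is not the root, also give its parent an output port and delete the edge between them. Call the resulting forest $\tau^\circ$. Input ports record the factors $x_{\iota(u)}$ in $\Phi_\tau$. Output ports record the indices of the basis vector $e_{\iota(u_*^-)}\otimes e_{\iota(u_*)}$ that replaces the marked weight.

A *link* is a path in $\tau^\circ$ joining two distinct ports; it may be a single vertex with two ports. Let $\nu(\tau)$ be the largest number of vertex-disjoint links.

Process each component of $\tau^\circ$ from the leaves upward. A vertex receives its own ports and those passed up by its children. If it receives at least two, it is *selected* and passes up nothing. Otherwise it passes up what it received.

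**Lemma 4.** *The set $S$ of selected vertices has size $\nu(\tau)$, and each component of $\tau^\circ-S$ carries at most one port.*

*Proof.* All ports in a component of $\tau^\circ-S$ reach its top vertex, which is unselected, so there is at most one. Hence $S$ meets every link, and $\nu\le|S|$. Conversely, at each selected vertex join two of the received ports along the routes they travelled. An unselected vertex lies on at most one route, so this gives $|S|$ disjoint links. ∎

**Proposition 2.** *Let $\nu=\nu(\tau)$. There is a constant $C$, depending only on $\tau$ and $c_m$, such that for all large $d$ and all $p\ge1$,*
$$
\mathbb E\,\mathcal E_p(\Phi_\tau)\le C\,\frac{d^\nu}{p},\qquad\qquad \mathbb E\sup_{R\ne0\text{ of width }p}\frac{|\langle R,\Phi_\tau\rangle|}{\|R\|}\le C\Big(\frac p{d^\nu}\Big)^{1/4}.
$$

*Proof.* Let $V$ be the vertex set of $\tau$, and let $\ell$ be its number of inputs. Color each element of $[m]$ and of $[d]$ independently by a uniform element of $V$. For a coloring $\chi$, let $I_u$ be the set of labels of the type of $u$ that have color $u$. Let $\Phi_\tau^\chi$ be $|V|^{|V|}$ times the sum defining $\Phi_\tau$, restricted to $\iota\in\prod_uI_u$. All such labelings are injective, and $\Phi_\tau=\mathbb E_\chi\Phi_\tau^\chi$.

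For fixed $\chi$, distinct labelings give distinct multilinear monomials in the Gaussian weights in (5), so the terms are orthogonal. Also $\mathbb E\prod_{j\in J}x_j^2\le d^{-|J|}$. Therefore $\mathbb E\|\Phi_\tau^\chi\|^2\le C$.

**Construction.** Fix $\chi$ and the labels on $S$; there are $O(d^\nu)$ choices of these labels. The remaining sum runs over a product set, so it factorizes over the components of $\tau^\circ-S$. By Lemma 4, each component contributes a scalar, a constant vector, or a linear form in $x$. Ports on $S$ contribute constant vectors or coordinates of $x$. The result is $v\prod_{j=1}^\ell L_j(x)$, with $v$ constant and each $L_j$ linear. By polarization,
$$
\prod_{j=1}^\ell L_j=\frac1{2^\ell\,\ell!}\sum_{\epsilon\in\{\pm1\}^\ell}\epsilon_1\cdots\epsilon_\ell\Big(\sum_j\epsilon_jL_j\Big)^\ell .
$$
So $\Phi_\tau^\chi$ is a single-layer NN of width at most $C_0d^\nu$. The average over $K=\lfloor p/(C_0d^\nu)\rfloor$ independent colorings has width at most $p$ and expected squared error at most $C/K$. If $K=0$, use $R=0$. This proves the first bound.

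**Lower bound.** By convexity it suffices to treat $\Phi_\tau^\chi$ for a fixed $\chi$. Choose $\nu$ disjoint links. No link joins two output ports, since these lie in different components. We can therefore divide the ports into *left* and *right* so that all output ports are left and each chosen link joins a left port to a right port.

Give each port the label of its vertex. Let $\alpha$ and $\beta$ range over the label assignments, within the sets $I_u$, of the left and right ports. Put $N_u=m$ for neurons and $N_u=d$ for inputs. Let $X_u(\iota)$ be the standard Gaussian weight used by an unmarked vertex $u$, and define
$$
M_{\alpha\beta}=\prod_{u\in V}N_u^{-1/2}\sum_{\iota\text{ inducing }(\alpha,\beta)}\ \prod_{u\text{ unmarked}}X_u(\iota).
$$
Up to a constant factor, $\Phi_\tau^\chi=\sum_{\alpha,\beta}M_{\alpha\beta}P_\alpha Q_\beta$. Here $Q_\beta(x)$ is the product of $\sqrt d\,x_j$ over the labels $j$ of the right ports. Likewise $P_\alpha(x)$ is the product over the left input ports, times the basis vector specified by the output ports, if there are any.

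The functions $P_\alpha Q_\beta$ are orthogonal and have norm at most $1$. So the matrix $Y_{\alpha\beta}=\langle R,P_\alpha Q_\beta\rangle$ satisfies $\|Y\|_F\le\|R\|$. These functions are also multilinear and homogeneous of degree $\ell$, hence harmonic. Normalizing $|w_j|=1$, the Funk–Hecke formula gives scalars $\mu_j$ with
$$
Y_{\alpha\beta}=\sum_{j=1}^p\mu_j\,\big(v_j^\top P_\alpha(w_j)\big)\,Q_\beta(w_j).
$$
Thus $\operatorname{rank}Y\le p$. Hölder's inequality for Schatten norms yields
$$
|\langle R,\Phi_\tau^\chi\rangle|\le C\|M\|_{S_4}\|Y\|_{S_{4/3}}\le C\,p^{1/4}\|M\|_{S_4}\|R\|. \tag{7}
$$

Now expand $\mathbb E\|M\|_{S_4}^4=\mathbb E\operatorname{tr}\big((MM^\top)^2\big)$ over four labelings $\iota_1,\dots,\iota_4$. Say that a vertex *respects* a pairing of $\{1,2,3,4\}$ if its labels agree within each pair. The trace forces vertices with a left port to respect $12|34$, and vertices with a right port to respect $14|23$.

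Distinct vertices use disjoint columns of the weight matrices, so the expectation of a term factorizes over unmarked vertices. It is at most $3^{|V|}$, and it vanishes unless the four weights of each unmarked vertex coincide in pairs. In a nonvanishing term, therefore, adjacent vertices of $\tau^\circ$ respect a common pairing. Moreover every vertex respects some pairing; the marked vertex does so because it has a port.

Call a vertex *tight* if its four labels are equal. Any other vertex has two distinct labels and respects exactly one pairing. Along a link without tight vertices this pairing would be constant, which is impossible for a chosen link. So there are at least $\nu$ tight vertices. The number of nonvanishing terms is then at most $4^{|V|}\min(m,d)^{-\nu}\prod_uN_u^2$, and
$$
\mathbb E\|M\|_{S_4}^4\le12^{|V|}\min(m,d)^{-\nu}.
$$
Together with (7) and Jensen's inequality, this proves the second bound. ∎

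## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorems 1 and 2

**The limit as a sum over trees.** We first show that, for each feature map,
$$
\mathcal E_p(\Phi)\to\sum_{\nu(\tau)>r}c_\tau^2\quad\text{in probability.} \tag{8}
$$
Fix a finite set $\mathcal S$ and write $\Phi=\Phi_\le+\Phi_>+\Delta$. The first two terms are the sums of $c_\tau\Phi_\tau$ over $\tau\in\mathcal S$ with $\nu(\tau)\le r$ and with $\nu(\tau)>r$. Let $e_{\mathcal S}$ be the sum of $c_\tau^2$ over the second group. Trees in that group have ports, so Lemma 2(3) gives $\|\Phi_>\|^2\to e_{\mathcal S}$ and $\langle\Phi_\le,\Phi_>\rangle\to0$.

Allot $\lfloor p/|\mathcal S|\rfloor$ neurons to each tree in $\Phi_\le$. The first bound of Proposition 2 gives
$$
\sqrt{\mathcal E_p(\Phi)}\le\sqrt{e_{\mathcal S}}+\|\Delta\|+o_{\mathbb P}(1).
$$

For the converse we may restrict to $R$ with $\|\Phi-R\|\le\|\Phi\|$, so that $\|R\|\le2\|\Phi\|=O_{\mathbb P}(1)$. The second bound of Proposition 2 gives $\langle R,\Phi_>\rangle=o_{\mathbb P}(1)$, uniformly over these $R$. Hence
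$$
\|\Phi-R\|\,\|\Phi_>\|\ge\langle\Phi-R,\Phi_>\rangle\ge e_{\mathcal S}-\|\Delta\|\,\|\Phi_>\|-o_{\mathbb P}(1).
$$
Thus $\sqrt{\mathcal E_p(\Phi)}\ge\sqrt{e_{\mathcal S}}-\|\Delta\|-o_{\mathbb P}(1)$, which also holds trivially if $e_{\mathcal S}=0$. By Proposition 1, $\limsup_d\mathbb E\|\Delta\|^2\to0$ as $\mathcal S$ exhausts the trees. This proves (8).

It remains to show that $\sum_\tau c_\tau^2s^{\nu(\tau)}=\Psi(s)$ in each case.

**Outputs and CKs.** Let $\ell$ be the number of inputs of $\mathcal T$. Let $b\in\{0,1\}$ be the number of ports that its root passes up in the procedure of Lemma 4. For $s\in[0,1]$ and $t\in(0,1]$, set
$$
U=\mathbb E[s^\nu t^\ell;\,b=0],\qquad W=\mathbb E[s^\nu t^\ell;\,b=1],\qquad T=U+W.
$$
A neuron at the root receives no port, one port, or at least two. With $D=f(T)-f(U)-f'(U)W\ge0$, this gives
$$
U=af(U)+asD,\qquad W=(1-a)t+af'(U)W .
$$
Put $\eta=aD/(1-a)$. Then
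$$
U-af(U)=(1-a)s\eta,\qquad T-af(T)=(1-a)\big(t-(1-s)\eta\big).
$$
Since $U\le T$ and $z\mapsto z-af(z)$ is increasing, $0\le\eta\le t$. By (2),
$$
U=g(s\eta),\qquad W=t\,g'(s\eta),\qquad T=g\big(t-(1-s)\eta\big). \tag{9}
$$
At $t=1$, the identity $U+W=T$ is equation (3). Hence $\mathbb Es^\nu=\Psi_{\rm out}(s)$.

Marking the root adds one port there, which changes $\nu$ to $\nu+b$. So the generating function for the CK features is $U+sW=\Psi_{\rm ck}(s)$.

**NTKs.** By (9), $\eta$ is the unique root of the increasing function
$$
\Gamma(\eta)=g(s\eta)+t\,g'(s\eta)-g\big(t-(1-s)\eta\big).
$$
At $t=1$ we have
$$
\partial_t\Gamma=g'(y)-g'(q),\qquad \partial_\eta\Gamma=s\big(g'(y)+g''(y)\big)+(1-s)g'(q)>0 .
$$
Extend $g$ linearly beyond $1$. Since $y<1$, the function $\Gamma$ is $C^1$ in $(\eta,s,t)$ near the root, so $\eta$ is $C^1$ in $(s,t)$. Implicit differentiation gives
$$
\mathbb E[\ell s^\nu]=\partial_tT\big|_{t=1}=\frac{g'(q)\big(g'(y)+sg''(y)\big)}{s\big(g'(y)+g''(y)\big)+(1-s)g'(q)} . \tag{10}
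$$

Let $\mathcal T_u$ be the subtree at $u$, and let $\mathcal T^u$ be $\mathcal T$ with that subtree replaced by an input. In the procedure of Lemma 4, an output port at the parent of $u$ acts like an input child. Therefore
$$
\nu(\mathcal T,u)=\nu(\mathcal T^u)+\nu(\mathcal T_u)+b(\mathcal T_u).
$$
Order the children of each vertex and fix a position $u$. Given $u\in\mathcal T$, the subtree $\mathcal T_u$ is a copy of $\mathcal T$ independent of $\mathcal T^u$. It is an input with probability $1-a$, and in that case $\mathcal T^u=\mathcal T$. Summing over positions gives $(1-a)\,\mathbb E\sum_us^{\nu(\mathcal T^u)}=\mathbb E[\ell s^\nu]$. Consequently
$$
\mathbb E\sum_{u\in\mathcal T}s^{\nu(\mathcal T,u)}=\frac{\Psi_{\rm ck}(s)\,\mathbb E[\ell s^\nu]}{1-a}=\Psi_{\rm ntk}(s).\qquad∎
$$

### C.2 Proof of Theorem 3

We use two Tauberian facts for a nonnegative, nonincreasing sequence $u_r$ [20, §1.7]:

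- If $\sum_ru_rs^r\sim C(1-s)^{-1/2}$ as $s\uparrow1$, then $u_r\sim C/\sqrt{\pi r}$.
- If $\sum_{j>r}u_j\sim Cr^{-1/2}$, then $u_r\sim\frac C2r^{-3/2}$.

Since $f'(t)=1-\arccos(t)/\pi$, equation (2) gives, as $\delta\downarrow0$,
$$
g'(1-\delta)=1-\gamma\sqrt\delta+o(\sqrt\delta),\qquad g(1-\delta)=1-\delta+\tfrac23\gamma\delta^{3/2}+o(\delta^{3/2}). \tag{11}
$$
Put $\delta=1-s$. By C.1, $\eta(s)=\lambda+O(\delta)$. For any of our series,
$$
\sum_r\operatorname{tail}_r(\Psi)s^r=\frac{\Psi(1)-\Psi(s)}{\delta}. \tag{12}
$$

For $\Psi_{\rm out}=g(1-\delta\eta)$, the right side of (12) is $\lambda-\frac23\gamma\lambda^{3/2}\sqrt\delta+o(\sqrt\delta)$. Applying (12) again, the sequence $\sum_{j>r}\operatorname{tail}_j(\Psi_{\rm out})$ has generating function asymptotic to $\frac23\gamma\lambda^{3/2}\delta^{-1/2}$. The two Tauberian facts give the claim for $\Psi_{\rm out}$. Since $\nu\le\nu+b\le\nu+1$, the same asymptotics hold for $\Psi_{\rm ck}$.

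Finally, $\Psi_{\rm ck}=1+O(\delta)$, and (10) equals $g'(q)(1+O(\delta))$. So
$$
\Psi_{\rm ntk}(1)-\Psi_{\rm ntk}(s)\sim\frac{\gamma\sqrt{\lambda\delta}}{1-a},
$$
and the first Tauberian fact applies. All three tails are nonincreasing and eventually positive, hence positive for every $r$. ∎

### C.3 Proofs of the corollaries

*Proof of Corollary 1.* Let $\mathcal G$ and $\mathcal K$ be the integral operators on $L^2(\mathbb S^{d-1})$ with kernels $\Phi_{\rm ck}(x)^\top\Phi_{\rm ck}(x')$ and $R(x)^\top R(x')$. Let $P$ project onto the orthogonal complement of the neurons of $R$. Then $P\mathcal KP=0$. The positive operator $P\mathcal GP$ has rank at most $m+d$ and trace $\|P\Phi_{\rm ck}\|^2\ge\mathcal E_p(\Phi_{\rm ck})$. Keeping only off-diagonal entries,
$$
\mathbb E_{x_1,\dots,x_n}\|\widehat G-\widehat\Sigma\|_2^2\ge\frac1n\,\mathbb E_{x_1,\dots,x_n}\|\widehat G-\widehat\Sigma\|_F^2\ge(n-1)\|\mathcal G-\mathcal K\|_{\rm HS}^2\ge\frac{n-1}{m+d}\,\mathcal E_p(\Phi_{\rm ck})^2 .
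$$
Apply Theorem 1, increasing $p$ if necessary. ∎

*Proof of Corollary 2.* Polynomials of degree at most $r$ are spanned by $O(d^r)$ fixed powers of linear forms. These reproduce every $\Phi_\tau$ with at most $r$ inputs.

If $\tau$ has $\ell>r$ inputs, expand $Z_{\tau,0}$ in the normalized multilinear monomials of degree $\ell$ in $x$. Sign changes and permutations of the columns of $(B,B')$ show that the coefficients are orthogonal, with equal second moments $O(d^{-\ell})$. Hence $\mathbb E\|P\Phi_\tau\|^2=O(p/d^\ell)=o(1)$, uniformly over deterministic orthogonal projections $P$ of rank at most $p$.

By Proposition 1 and Lemma 2(1), $\mathcal E_p^\circ(\Phi)$ therefore tends to the sum of $c_\tau^2$ over trees with more than $r$ inputs. Setting $s=1$ in (9) gives $\mathbb Et^\ell=g(t)$. The decomposition at $u$ used in C.1 gives $\mathbb E[|\mathcal T|\,t^\ell]=g(t)g'(t)/(1-a)=k(t)$. This identifies the limits.

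By (11) and the argument of C.2, $\operatorname{tail}_r(g)$ and $\operatorname{tail}_r(k)$ have the asymptotics of Theorem 3 with $\lambda$ replaced by $1$. Inverting these gives the ratio $\lambda$. ∎

### C.4 The range $a\in(0,1)$

Put $h^{(0)}=Bx$ and $h^{(l)}=\sigma_a\bar A\phi(h^{(l-1)})+\sigma_bBx$. Apply the readout in (1) to $h^{(l-1)}$, and compute gradients by the chain rule. Take $\Omega=\{\|\bar A\|_2\le3\}$.

For fixed $l$, repeated use of Lemma 3 proves Proposition 1 without Lemma 1 or the contraction principle. The tree $\mathcal T$ is replaced by its truncation, in which each subtree rooted at depth $l$ becomes an input. Proposition 2 does not involve $a$, so (8) holds for the truncated tree.

Since $\mathbb E|\mathcal T|=1/(1-a)<\infty$, dominated convergence recovers the sums for $\mathcal T$ as $l\to\infty$. The generating functions and their asymptotics used only $a<1$. This proves the last assertion of Remark 1. ∎
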